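# A CRITICAL ORDER FOR CROSS-VALIDATED SPLINE ESTIMATES OF PREDICTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step prediction function of a stationary Markov process of order $p$ is estimated by a tensor-product spline with $k$ equispaced knots on every axis, and $k$ is chosen by leave-one-out cross-validation. We ask how often this choice is exactly the one with the smallest prediction error. The process is assumed uniformly mixing, with smooth characteristics and bounded conditional moments of all orders. For splines of degree at least two whose leading bias does not vanish, the answer changes at $p=4$. If $p\le3$, then with probability tending to one cross-validation selects a strict local *maximum* of the prediction error, and we find its excess error with the exact constant. If $p\ge5$, it selects the global minimum with probability tending to one, outside a set of sample sizes of density zero. If $p=4$, both outcomes have probability bounded away from zero.

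**Keywords.** Cross-validation; tensor-product splines; Markov chain; prediction error; second-order asymptotics; Gaussian extremes.

## 1. INTRODUCTION

Cross-validation (Stone, 1974; Geisser, 1975) is usually justified by showing that the estimate it picks is nearly as good as the best candidate. Burman and Nolan (1992) gave such a justification for spline estimates of the prediction function of a first-order Markov process. If $L_n(k)$ is the integrated squared error of the spline with $k$ equispaced knots and $\hat k$ is the cross-validatory choice, they proved that

$$\frac{L_n(\hat k)}{\min_kL_n(k)}\to^{\mathrm P}1. \tag{1.1}$$

Two other items in their paper suggest a sharper question. In their simulation with 100 observations, the median of the reciprocal of this ratio is 0.998, so about half the time the selected spline is the best one or can hardly be told from it. They also conjecture that (1.1) extends to processes of order $p$ by way of tensor products. Since $k$ is an integer, one may ask how often the ratio is *exactly* one, and how this depends on $p$.

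A heuristic argument indicates the answer. Near the optimal number of knots,

$$nL_n(k)\approx V(k)+U_k,\qquad n\widehat{\mathrm{PE}}_k\approx\text{constant}+V(k)-U_k+M_k. \tag{1.2}$$

Here $\widehat{\mathrm{PE}}_k$ is the cross-validation criterion and $V$ is deterministic. The term $U_k$ is a centred quadratic form in the errors, and $M_k$ is a linear form. Both are of order $k^{p/2}$. They also change by that order when $k$ is replaced by $k+1$, because a typical knot then moves by a sizeable fraction of the mesh. Meanwhile $V$ rises by about $k^{p-2}j^2$ at distance $j$ from its minimum. Thus about $k^{1-p/4}$ values of $k$ compete.

When $p>4$ there is normally only one competitor, and cross-validation finds it. When $p<4$ there are many, and cross-validation picks one for which $U_k-M_k$ is extremely large. Since $U_k$ enters the two expressions in (1.2) with opposite signs, the selected spline is worse than its neighbours. We prove these assertions, and identify the limit at $p=4$, under the conditions of Theorem 2.1.

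First-order optimality over a discrete family of linear estimates is treated by Li (1987). The classical second-order theory concerns kernel bandwidths (Hall and Marron, 1987; Härdle *et al.*, 1988; for dependent data, Xia and Li, 2002). It is known there that the selected and the best bandwidths are negatively correlated (Hall and Johnstone, 1992), and that the relative accuracy of cross-validation improves with the dimension (Sain *et al.*, 1994). Those arguments differentiate the criterion in the smoothing parameter, which is not possible here. For discrete families of density estimates, Arlot and Lerasle (2016) compute variances of differences of cross-validation criteria. Maillard (2021) approximates hold-out and incomplete $V$-fold criteria for nested trigonometric models by a convex function plus a time-changed Brownian motion. Equispaced spline spaces are not nested, and stationary sequences take the place of the Brownian motion. We know of no published result giving the critical order or the local maximum property, even for independent data.

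Section 2 states the theorem and Section 3 evaluates it in two examples. Section 4 collects facts about splines and moments. All proofs are in Section 5.

## 2. THE MAIN RESULT

Let $\{X_i\}$ be a real stationary Markov process of order $p$. Put $Z_i=(X_i,\dots,X_{i-p+1})$ and write

$$X_{i+1}=m(Z_i)+\varepsilon_i,\qquad E(\varepsilon_i|Z_i)=0,\qquad E(\varepsilon_i^2|Z_i)=\sigma^2(Z_i).$$

The data are $(Z_i,X_{i+1})$, $1\le i\le n$. Let $F$ be the distribution of $Z_i$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$. We estimate $m$ on the cube $\mathbb I=[0,1]^p$, whose indicator is $I$. Integrals with respect to $dx$ are over $\mathbb I$.

Fix a degree $v\ge0$ and put $r=v+1$. Let $\mathcal S_k$ be the $p$-fold tensor product of the splines of degree $v$ on $[0,1]$ with simple knots at the multiples of $1/k$. Its members are taken to vanish off $\mathbb I$. Let $\hat m_k$ be the least squares estimate in $\mathcal S_k$, and $\hat m_{ki}$ the same estimate computed without the $i$th pair. Define

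$$L_n(k)=\int(\hat m_k-m)^2I\,dF,\qquad \widehat{\mathrm{PE}}_k=n^{-1}\sum_{i=1}^n\{X_{i+1}-\hat m_{ki}(Z_i)\}^2I(Z_i).$$

The prediction error on $\mathbb I$ for an independent copy of the process is $L_n(k)+\int\sigma^2I\,dF$. Let $\tilde k$ minimize $L_n(k)$, and let $\hat k$ minimize $\widehat{\mathrm{PE}}_k$, over

$$1\le k\le K_n=n^{(1-\alpha)/p},\qquad\text{where }0<\alpha<2r/(2r+p).$$

Ties and non-unique least squares fits may be resolved in any way.

Let $W_k(x,y)$ be the reproducing kernel of $\mathcal S_k$ in $L^2(F)$. Let $m_k$ be the projection of $mI$ on $\mathcal S_k$, and put

$$e_k=mI-m_k,\qquad D_k=\int W_k(x,x)\sigma^2(x)\,dF(x),\qquad V(k)=n\|e_k\|^2+D_k.$$

Let $k^*$ minimize $V$ over $k\le K_n$. The parabola through the values of $V$ at $k^*$ and $k^*\pm1$ has its vertex at $k^*+\theta_n$, where

$$\theta_n=\frac{V(k^*-1)-V(k^*+1)}{2\{V(k^*-1)-2V(k^*)+V(k^*+1)\}}\in[-\tfrac12,\tfrac12].$$

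The constants in the theorem involve two functions that depend only on the degree. Let $\psi$ have period one and equal, on $[0,1)$, the $r$th Bernoulli polynomial divided by $r!$. Let $\Lambda$ be the fundamental cardinal spline of degree $2v+1$, defined by

$$\hat\Lambda(\xi)=\int_{\mathbb R}\Lambda(t)e^{-2\pi i\xi t}dt=\xi^{-2r}\Big/\sum_{j\in\mathbb Z}(\xi+j)^{-2r}.$$

Put

$$\Gamma(t)=\sum_{j\in\mathbb Z}\Lambda(t+j)^2,\qquad\omega=\int_0^1\Gamma(t)\,dt,\qquad\Psi(t)=\int_0^1\psi(s)\psi(s+t)\,ds.$$

With $f$ the density of $F$ on $\mathbb I$, and $\partial_a$ the derivative in the $a$th coordinate, define

$$s_2=\int\sigma^2dx,\qquad s_4=\int\sigma^4dx,\qquad\beta=\Psi(0)\sum_{a=1}^p\int(\partial_a^rm)^2f\,dx,$$

$$\kappa=\Big(\frac{2r\beta n}{ps_2}\Big)^{1/(2r+p)},\qquad\lambda=p(2r+p)s_2.$$

It will be seen that $k^*\sim\kappa$. Finally, for integers $j$, let

$$\gamma_1(j)=2\int\sigma^4(x)\Big\{\prod_{a=1}^p\Gamma(jx_a)-\omega^p\Big\}dx,\qquad\gamma_2(j)=\frac{2ps_2}{r\beta}\sum_{a=1}^p\int(\partial_a^rm)^2\sigma^2f\,\Psi(jx_a)\,dx.$$

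These are covariance sequences (Lemma 4.1). Let $\{u_j\}$ and $\{\mu_j\}$ be independent centred stationary Gaussian sequences with covariances $\gamma_1$ and $\gamma_2$, and put

$$\rho=\Big\{\frac{\gamma_1(0)}{\gamma_1(0)+\gamma_2(0)}\Big\}^{1/2}\in(0,1).$$

**THEOREM 2.1.** *Assume that:*

*(i) the process is uniformly mixing: $|P(A\cap B)-P(A)P(B)|\le\varphi(t)P(A)$ for $A\in\sigma(X_j:j\le i)$ and $B\in\sigma(X_j:j\ge i+t)$, where $\varphi(t)\to0$;*

*(ii) on $\mathbb I$, the functions $m$, $f$ and $\sigma^2$ are restrictions of infinitely differentiable functions, and $f$ and $\sigma^2$ are positive;*

*(iii) the derivatives $\partial_1^rm,\dots,\partial_p^rm$ do not all vanish identically on $\mathbb I$;*

*(iv) $\sup_{x\in\mathbb I}E(|\varepsilon_i|^q\,|\,Z_i=x)<\infty$ for every $q>0$;*

*(v) $2r>\min(p,4)$, which holds for all $p$ if $v\ge2$.*

*(a) Let $p\le3$ and $0<\zeta<\rho^2$. Then*

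$$P\{L_n(\hat k)>L_n(k)\text{ whenever }0<|k-\hat k|\le\kappa^{\zeta(1-p/4)}\}\to1. \tag{2.1}$$

*Moreover, for each fixed integer $j$,*

$$\frac{L_n(\hat k+j)}{L_n(\tilde k)}=1+\Delta_n\Big\{1+\rho\frac{\gamma_1(j)}{\gamma_1(0)}+o_P(1)\Big\},\qquad\frac{L_n(k^*)}{L_n(\tilde k)}=1+\Delta_n\{1+o_P(1)\}, \tag{2.2}$$

*where*

$$\Delta_n=\frac{2r}{(2r+p)s_2}\Big\{(4-p)(1-\omega^p)s_4\,\frac{\log\kappa}{\kappa^p}\Big\}^{1/2}.$$

*(b) Let $p=4$. Along any sequence of sample sizes with $\theta_n\to\theta$, the pair $(\hat k-k^*,\tilde k-k^*)$ converges in distribution to*

$$\Big(\arg\min_{j\in\mathbb Z}\{\tfrac\lambda2(j-\theta)^2-u_j+\mu_j\},\ \arg\min_{j\in\mathbb Z}\{\tfrac\lambda2(j-\theta)^2+u_j\}\Big).$$

*Along the full sequence, the probabilities of the disjoint events $\{\hat k=\tilde k\}$ and $\{L_n(\hat k)>\max_\pm L_n(\hat k\pm1)\}$ both have positive lower limits.*

*(c) Let $p\ge5$. The sample sizes with $|\theta_n|\le\frac12-\kappa^{-1/4}$ have density one, and along them*

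$$P(\hat k=\tilde k=k^*)=1-O(n^{-q})\qquad\text{for every }q>0.$$

*If also $2r>p$, there is a sequence of sample sizes along which $P(\hat k=\tilde k)$ has a limit smaller than $1/2$.*

REMARKS

1. By (2.2), when $p\le3$ the excess error of cross-validation is asymptotically $1+\rho$ times that of the deterministic choice $k^*$. Either adding or removing one knot on each axis reduces it, because $\gamma_1(\pm1)<\gamma_1(0)$.

2. The constants depend on the process only through $m$, $\sigma$ and $f$. The proof also applies to independent, identically distributed pairs $(Z_i,Y_i)$ with $p$ regressors. Thus the agreement between the Markov and independent cases found by Burman and Nolan persists to second order.

3. Lemma 5.1 below does not use (v). It gives (1.1) for all $p$ and $v$ under (i)–(iv). Compared with Burman and Nolan, we assume more smoothness but no bound on conditional densities.

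4. The theorem does not cover knots at sample quantiles, a separate number of knots for each lag, or the low degrees excluded by (v).

## 3. SOME EXAMPLES

### 3.1. *Autoregression with constant variance*

Let the errors be independent normal variables with constant variance, and let $m$ and each of its derivatives be bounded. The $p$-step transition density of $\{Z_i\}$ is then smooth and bounded below on $\mathbb I$, uniformly in the starting point. Hence (i), (ii) and (iv) hold. Assume (iii). The definitions give

$$\gamma_1(j)=0\quad(j\ne0),\qquad\rho^2=\frac{1-\omega^p}{1-\omega^p+p/r}.$$

In case (a), therefore, the data-dependent choice $\hat k+1$ does as well as $k^*$ to second order.

For $p=1$ and $v=0$ we have $\Lambda(t)=(1-|t|)_+$, $\omega=2/3$ and $\rho=1/2$. So

$$\frac{L_n(\hat k)}{L_n(\tilde k)}=1+\{1+o_P(1)\}\Big(\frac{\log\kappa}\kappa\Big)^{1/2},\qquad\frac{L_n(\hat k\pm1)}{L_n(\tilde k)}=1+\{\tfrac23+o_P(1)\}\Big(\frac{\log\kappa}\kappa\Big)^{1/2}.$$

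### 3.2. *The chain simulated by Burman and Nolan*

Their chain has transition density $1+0.9\sin(2\pi x)(2y-1)$ on the unit square. It satisfies (i)–(iv), with

$$f=1,\qquad m(x)=0.5+0.15\sin(2\pi x),\qquad\sigma^2(x)=\tfrac1{12}-0.0225\sin^2(2\pi x).$$

For equispaced quadratic splines, part (a) shows that $P(\hat k=\tilde k)\to0$. However, $\Psi(0)=1/30240$ and $\kappa\approx(1.9n)^{1/7}$, which is only about 2.1 at $n=100$. Part (a) describes what happens when many values of $k$ compete. Their experiment, which used quantile knots, is far from that regime, and there is no conflict with its favourable outcome.

## 4. PRELIMINARIES

Conditions (i)–(iv) are assumed from now on. The letters $c$ and $C$ denote positive constants whose values may change. Put $\mathcal B_i=\sigma(X_j:j\le i)$ and

$$R_k=k^p+nk^{-2r},\qquad\eta_k=(k^p/n)^{1/2}.$$

Write $\xi\prec a$, or $\xi=O_\prec(a)$, if $P(|\xi|>n^\delta a)=O(n^{-q})$ for all $\delta,q>0$, uniformly in any indices. Polynomially many such bounds hold simultaneously.

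The tensor products $B_t$ of uniform B-splines, restricted to $\mathbb I$, form a basis of $\mathcal S_k$. A member of $\mathcal S_k$ is a polynomial of fixed degree on each cell. Its supremum norm is therefore at most $C$ times its largest absolute value on a fixed grid of $(rk)^p$ points. Consequently a $\prec$ bound for a random spline that is uniform over fixed points also holds for its supremum norm.

**LEMMA 4.1.**

*(a) For all $k\ge1$, the matrix $(k^p\langle B_s,B_t\rangle)$ has its eigenvalues in $[c,C]$. Also $|W_k(x,y)|\le Ck^pe^{-ck|x-y|}$ and $\|e_k\|_\infty\le Ck^{-r}$.*

*(b) $D_k=k^p\{s_2+O(k^{-1})\}$, $\|e_k\|^2=k^{-2r}\{\beta+O(k^{-1})\}$ and $cR_k\le V(k)\le CR_k$.*

*(c) Uniformly for $k,l=\kappa+O(\kappa^{4/5})$,*

$$2\kappa^{-p}\iint W_k(x,y)W_l(x,y)\sigma^2(x)\sigma^2(y)\,dF(x)dF(y)=2\omega^ps_4+\gamma_1(l-k)+O(\kappa^{-1/5}),$$

$$4n\kappa^{-p}\int e_ke_l\sigma^2dF=\gamma_2(l-k)+O(\kappa^{-1/5}).$$

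*(d) For $i=1,2$, $\gamma_i$ is a covariance sequence, $\gamma_i(j)=O(|j|^{-1})$ and $\sup_{j\ne0}|\gamma_i(j)|<\gamma_i(0)$.*

The error in part (b) is too large to compare neighbouring values of $V$. The next lemma shows that the correction terms, including those from the faces and corners of the cube, vary smoothly with $k$.

**LEMMA 4.2.** *There are numbers $\kappa'=\kappa+O(\log^Cn)$ and $V_*\sim\{1+p/(2r)\}s_2\kappa^p$ such that, for large $n$ and uniformly for $\kappa/2\le k\le2\kappa$,*

*(a) $V(k)=V_*+\frac\lambda2\kappa^{p-2}(k-\kappa')^2+O\{\kappa^{p-3}(1+|k-\kappa'|^3)\log^Cn\}$;*

*(b) $V(k-1)-2V(k)+V(k+1)\ge c\kappa^{p-2}$.*

*Furthermore, as $k\to\infty$,*

*(c) $D_{k+1}-D_k\sim ps_2k^{p-1}$ and $\|e_k\|^2-\|e_{k+1}\|^2\sim2r\beta k^{-2r-1}$.*

**LEMMA 4.3.**

*(a) Let $J$ be an interval of integers and $g$ a bounded non-random function vanishing off $\mathbb I$. For $q\ge2$, each of*

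$$\sum_{i\in J}\Big\{g(Z_i)-\int g\,dF\Big\},\qquad\sum_{i\in J}\varepsilon_ig(Z_i),\qquad\sum_{i\in J}\Big\{\varepsilon_i^2g(Z_i)-\int\sigma^2g\,dF\Big\}$$

*has $L^q$ norm at most $C_q(|J|^{1/2}\|g\|+\|g\|_\infty)$.*

*(b) Let $H$ be non-random, with $H(\cdot,y)\in\mathcal S_k$, $H(x,\cdot)\in\mathcal S_l$ and $|H(x,y)|\le Ck^pe^{-ck|x-y|}$, where $k,l\le K_n$. Let $n'\le n$ and $n''\ge k^p$. Split $\{1,\dots,n'\}$ into intervals of length at most $n''$, and write $i\sim j$ if $i$ and $j$ lie in the same interval. Then*

$$n^{-1}\sum_{i\sim j}\varepsilon_i\varepsilon_jH(Z_i,Z_j)-\frac{n'}n\int H(x,x)\sigma^2(x)\,dF(x)\prec(k^pn''/n)^{1/2}.$$

These three lemmas are proved last.

## 5. THE PROOFS

Define

$$U_k=n^{-1}\sum_{i,j=1}^n\varepsilon_i\varepsilon_jW_k(Z_i,Z_j)-D_k,\qquad M_k=2\sum_{i=1}^n\varepsilon_ie_k(Z_i),$$

and put $\bar U_k=\kappa^{-p/2}U_k$ and $\bar M_k=\kappa^{-p/2}M_k$. Let

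$$w=\max(\kappa^{1-p/4},1),\qquad A=\kappa^{p-2}w^2,\qquad\mathcal K=\{k:|k-k^*|\le w\kappa^{1/20}\}.$$

Thus $A=\kappa^{p/2}$ if $p\le4$, and $A=\kappa^{p-2}$ if $p\ge4$. The theorem rests on three lemmas.

**LEMMA 5.1.** *Uniformly for $k\le K_n$, we have $|U_k|+|M_k|\prec R_k^{1/2}$ and*

$$nL_n(k)=V(k)+U_k+O_\prec(\eta_kR_k),$$

$$n\widehat{\mathrm{PE}}_k=\sum_{i=1}^n\varepsilon_i^2I(Z_i)+V(k)-U_k+M_k+O_\prec(\eta_kR_k).$$

For $\kappa/2\le k\le2\kappa$, condition (v) gives

$$R_k^{1/2}\le C\kappa^{p/2}\le CA,\qquad\eta_kR_k\le C\kappa^{p-r}\le CA\kappa^{-1/2}. \tag{5.1}$$

**LEMMA 5.2.** *For large $n$, $|k^*-\kappa'|\le1$. Under (v), both $\hat k$ and $\tilde k$ are within $\frac12w\kappa^{1/20}$ of $k^*$ with probability $1-O(n^{-q})$, for every $q$.*

**LEMMA 5.3.** *Let $S=(\bar U_k,\bar M_k)_{k\in\mathcal K}$ and $G=(u_*+u_k,\mu_k)_{k\in\mathcal K}$, where $u_*$ is an independent $N(0,2\omega^ps_4)$ variable. For a smooth function $\Phi$, let $\|\Phi\|_*$ be the supremum of the sum of the absolute values of all its partial derivatives of orders one, two and three. Then*

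$$|E\Phi(S)-E\Phi(G)|\le C\kappa^{-1/11}\|\Phi\|_*. \tag{5.2}$$

*In particular, let $\mathcal M$ be a maximum of polynomially many affine functions whose linear coefficients have bounded $\ell_1$ norm. Then, uniformly in $y$,*

$$P\{\mathcal M(G)>y+1\}-o(1)\le P\{\mathcal M(S)>y\}\le P\{\mathcal M(G)>y-1\}+o(1). \tag{5.3}$$

PROOF OF THEOREM 2.1. Put $Q_k=\lambda(k-\kappa')^2/(2w^2)$ and $Y_k=\bar U_k-\bar M_k$. On $\mathcal K$, the error in Lemma 4.2(a) is $O(Aw\kappa^{-17/20}\log^Cn)=o(A)$. If $p\le4$, Lemma 5.1 and (5.1) therefore give, uniformly on $\mathcal K$,

$$\frac{nL_n(k)-V_*}A=Q_k+\bar U_k+o_P(1),\qquad\frac{n\widehat{\mathrm{PE}}_k-\sum_i\varepsilon_i^2I(Z_i)-V_*}A=Q_k-Y_k+o_P(1). \tag{5.4}$$

By Lemma 5.2 we may minimize over $\mathcal K$. Maxima over $k$ below are taken over this set.

*Part (a).* Put $a_n=(2\log w)^{1/2}$, $\tau_1^2=\gamma_1(0)$ and $\tau^2=\gamma_1(0)+\gamma_2(0)$, so that $\rho=\tau_1/\tau$.

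We use two facts about Gaussian variables. First, let $\zeta\ge0$, and let $g_{kj}$, for $k\in\mathcal K$ and $|j|\le w^\zeta$, be centred normal variables with variances at most $s^2$. For $y>0$, the union bound gives

$$P\{\max_{k,j}(g_{kj}-Q_k/2)>y\}\le3w^\zeta e^{-y^2/(2s^2)}\sum_ke^{-Q_k^2/(8s^2)}\le Cw^{1+\zeta}e^{-y^2/(2s^2)}.$$

Hence

$$\max_{k,j}(g_{kj}-Q_k/2)\le s(1+\zeta)^{1/2}a_n+o_P(a_n). \tag{5.5}$$

Second, if a centred stationary Gaussian sequence has variance $s^2$ and covariances $o(1/\log j)$, the maximum of $N$ consecutive terms is $s(2\log N)^{1/2}\{1+o_P(1)\}$ (Berman, 1964). We use this on the range $|k-k^*|\le w$, where $Q_k$ is bounded.

Apply both facts to $-u_k$ and to $u_k-\mu_k$. The variable $u_*$ changes each maximum by $O_P(1)$, and (5.3) transfers the conclusions to $S$. We obtain

$$\max_k(-\bar U_k-Q_k)=\tau_1a_n+o_P(a_n), \tag{5.6}$$

and both $\max_k(Y_k-Q_k)$ and $\max_k(Y_k-Q_k/2)$ equal $\tau a_n+o_P(a_n)$. By (5.4), $\hat k$ attains the first of these two maxima up to $o_P(1)$. Comparison with the second gives

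$$Q_{\hat k}=o_P(a_n),\qquad Y_{\hat k}=\tau a_n+o_P(a_n). \tag{5.7}$$

Now fix $0<\zeta<1$. For $k,k+j\in\mathcal K$ and $|j|\le w^\zeta$, put

$$\xi_{kj}=\bar U_{k+j}-\gamma_1(j)\tau^{-2}Y_k.$$

Its Gaussian counterpart, with $u_*$ omitted, is uncorrelated with $u_k-\mu_k$ and has variance at most $\tau_1^2$. Take $t=\zeta^{1/2}\tau/\tau_1$. The counterparts of $Y_k\pm t\xi_{kj}$ then have variance at most $\tau^2(1+\zeta)$. By (5.5) and (5.3),

$$\max_{k,j}(Y_k+t|\xi_{kj}|-Q_k)\le\tau(1+\zeta)a_n+o_P(a_n).$$

Evaluate the left side at $k=\hat k$ and use (5.7). This gives

$$\max_{|j|\le w^\zeta}\big|\bar U_{\hat k+j}-\gamma_1(j)a_n/\tau\big|\le\zeta^{1/2}\tau_1a_n+o_P(a_n).$$

For these $j$ we also have $Q_{\hat k+j}\le2Q_{\hat k}+\lambda=o_P(a_n)$. Therefore

$$\max_{|j|\le w^\zeta}\Big|\frac{nL_n(\hat k+j)-V_*}{A\tau_1a_n}-\rho\frac{\gamma_1(j)}{\gamma_1(0)}\Big|\le\zeta^{1/2}+o_P(1). \tag{5.8}$$

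For fixed $j$, the exponent $\zeta$ may be arbitrarily small, so the $j$th difference in (5.8) is $o_P(1)$. By (5.4) and (5.6),

$$nL_n(\tilde k)=V_*-A\tau_1a_n\{1+o_P(1)\},$$

while $nL_n(k^*)=V_*+O_P(A)$ by (5.4) and (5.3). Since $\tau_1^2=2(1-\omega^p)s_4$, we have $A\tau_1a_n/V_*\sim\Delta_n$, and (2.2) follows.

If $\zeta<\rho^2$, Lemma 4.1(d) provides $j_0$ such that

$$\sup_{|j|>j_0}\rho\,\gamma_1(j)/\gamma_1(0)+\zeta^{1/2}<\rho.$$

Then (5.8), together with the limit at $j=0$, proves the inequalities in (2.1) for $|k-\hat k|>j_0$. The finitely many others follow from (2.2) and Lemma 4.1(d).

*Part (b).* Here $w=1$, and Lemma 4.2(a) gives $\theta_n=\kappa'-k^*+o(1)$. By (5.2), the two processes in (5.4), indexed by $j=k-k^*$, converge jointly in finite-dimensional distributions to $\mathcal L_j+u_*$ and $\mathcal C_j-u_*$, where

$$\mathcal L_j=\tfrac\lambda2(j-\theta)^2+u_j,\qquad\mathcal C_j=\tfrac\lambda2(j-\theta)^2-u_j+\mu_j.$$

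For each $y$, (5.3) and the union bound give

$$\lim_{j_0\to\infty}\limsup_nP\Big\{\max_{|k-k^*|>j_0}(|\bar U_k|+|\bar M_k|-Q_k)>-y\Big\}=0.$$

The values of both processes at $k^*$ are $O_P(1)$. Hence $\hat k-k^*$ and $\tilde k-k^*$ are tight. By Lemma 4.1(d), the limit processes have no ties almost surely. The stated convergence follows, and the probabilities of the two events converge to those of the corresponding events for $(\mathcal L,\mathcal C)$.

To see that these limits are positive, write

$$u_j=\frac{\gamma_1(j)}{\gamma_1(0)}u_0+u_j',\qquad\mu_j=\frac{\gamma_2(j)}{\gamma_2(0)}\mu_0+\mu_j'.$$

The primed sequences are independent of $(u_0,\mu_0)$ and are $o(|j|)$ almost surely. Condition on them, and recall that the correlations at nonzero lags are bounded away from one. For all sufficiently negative $u_0$, zero minimizes $\mathcal L$. For all sufficiently positive $u_0$, we have $\mathcal L_0>\max(\mathcal L_{-1},\mathcal L_1)$. Whatever the value of $u_0$, zero minimizes $\mathcal C$ for all sufficiently negative $\mu_0$. Both events therefore have positive probability. Every sequence of sample sizes has a subsequence along which $\theta_n$ converges, so part (b) is proved.

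*Part (c).* Now $\kappa^{p/2}\le A\kappa^{-1/2}$. By (5.1), the terms $U_k$, $M_k$ and the remainders in Lemma 5.1 are all $O_\prec(A\kappa^{-1/2})$ on $\mathcal K$. The definition of $\theta_n$ gives

$$V(k^*\pm1)-V(k^*)=(\tfrac12\mp\theta_n)\{V(k^*-1)-2V(k^*)+V(k^*+1)\}. \tag{5.9}$$

If $|\theta_n|\le\frac12-\kappa^{-1/4}$, Lemma 4.2(b) shows that $V(k)-V(k^*)\ge cA\kappa^{-1/4}$ for every other $k\in\mathcal K$. The probability bound follows.

For any other large $n$, (5.9) and Lemma 4.2(a) provide $k\in\{k^*-1,k^*\}$ with

$$\big|n(\|e_k\|^2-\|e_{k+1}\|^2)-(D_{k+1}-D_k)\big|\le Ck^{p-9/4}.$$

By Lemma 4.2(c), a given large $k$ satisfies this for at most $Ck^{2r+p-5/4}$ values of $n$. Sample sizes up to $N$ involve only $k\le CN^{1/(2r+p)}$. Hence only $O(N^{1-1/(8r+4p)})$ of them are exceptional.

Finally suppose that $2r>p$. For each large $k$, take $n$ to be an integer nearest to

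$$(D_{k+1}-D_k)/(\|e_k\|^2-\|e_{k+1}\|^2).$$

Then $\kappa\sim k$ and $V(k+1)-V(k)=O(1)$. By Lemma 4.2(b), all other values of $V$ on $\mathcal K$ are larger by at least $cA$. Thus $\hat k,\tilde k\in\{k,k+1\}$ with probability tending to one. The remainders in Lemma 5.1 are now $o_P(\kappa^{p/2})$. By (5.2), the increments of $L_n$ and $\widehat{\mathrm{PE}}$ from $k$ to $k+1$, multiplied by $n\kappa^{-p/2}$, converge jointly to

$$u_1-u_0\qquad\text{and}\qquad-(u_1-u_0)+\mu_1-\mu_0.$$

These centred, jointly normal variables are negatively correlated, so they have the same sign with probability less than $1/2$. ∎

PROOF OF LEMMA 5.1. The bounds on $U_k$ and $M_k$ follow from Lemmas 4.1(a) and 4.3. Write $\eta=\eta_k\le n^{-\alpha/2}$ and $R=R_k\le2n$.

Let $\langle g,g'\rangle_n=n^{-1}\sum_ig(Z_i)g'(Z_i)$, and define $T$ on $\mathcal S_k$ by $\langle Tg,g'\rangle=\langle g,g'\rangle_n$. Lemma 4.3(a) gives

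$$k^p(\langle B_s,B_t\rangle_n-\langle B_s,B_t\rangle)\prec\eta.$$

This symmetric matrix has a bounded number of nonzero entries in each row. By Lemma 4.1(a), the operator norm of $T-1$ is therefore $O_\prec(\eta)$.

The normal equations read $n^{1/2}(\hat m_k-m_k)=T^{-1}(z+z')$, where

$$z=n^{-1/2}\sum_i\varepsilon_iW_k(\cdot,Z_i),\qquad z'=n^{-1/2}\sum_ie_k(Z_i)W_k(\cdot,Z_i).$$

Here $\|z\|^2=D_k+U_k\prec R$. The summands of $z'$ have mean zero, because $e_k$ is orthogonal to $\mathcal S_k$. Lemma 4.3(a) thus gives $\|z'\|_\infty\prec k^{p/2-r}\le\eta R^{1/2}$. It follows that both $\|T^{-1}(z+z')\|^2$ and $\langle z+z',T^{-1}(z+z')\rangle$ equal $D_k+U_k+O_\prec(\eta R)$. Since $L_n(k)=\|\hat m_k-m_k\|^2+\|e_k\|^2$, the first expansion is proved.

Let $\hat\varepsilon_i=\{X_{i+1}-\hat m_k(Z_i)\}I(Z_i)$. By Lemma 4.3(a), $\sum_ie_k^2(Z_i)-n\|e_k\|^2\prec n^{1/2}k^{-2r}\le\eta R$. Hence

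$$\begin{aligned}\sum_i\hat\varepsilon_i^2&=\sum_i\{\varepsilon_i+e_k(Z_i)\}^2I(Z_i)-\langle z+z',T^{-1}(z+z')\rangle\\&=\sum_i\varepsilon_i^2I(Z_i)+M_k+n\|e_k\|^2-D_k-U_k+O_\prec(\eta R).\end{aligned} \tag{5.10}$$

The deletion formula for least squares is $n\widehat{\mathrm{PE}}_k=\sum_i\hat\varepsilon_i^2(1-h_i)^{-2}$, where

$$h_i=n^{-1}\langle W_k(\cdot,Z_i),T^{-1}W_k(\cdot,Z_i)\rangle.$$

Since $n^{-1}W_k(x,x)\le C\eta^2$,

$$(1-h_i)^{-2}=1+2n^{-1}W_k(Z_i,Z_i)+O_\prec(\eta^3).$$

The last term contributes $O_\prec(n\eta^3)=O_\prec(\eta R)$.

For the middle term, note that $\sum_i\{\hat\varepsilon_i-\varepsilon_iI(Z_i)\}^2\prec R$. By the Cauchy–Schwarz inequality, $\sum_i|\hat\varepsilon_i^2-\varepsilon_i^2I(Z_i)|\prec(nR)^{1/2}$. Replacing $\hat\varepsilon_i^2$ by $\varepsilon_i^2$ in this term thus costs $O_\prec\{\eta^2(nR)^{1/2}\}=O_\prec(\eta R)$. Finally, Lemma 4.3(a) gives

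$$2n^{-1}\sum_i\varepsilon_i^2W_k(Z_i,Z_i)=2D_k+O_\prec(k^pn^{-1/2}).$$

Adding this to (5.10) proves the second expansion. ∎

PROOF OF LEMMA 5.2. The function $V_0(t)=s_2t^p+n\beta t^{-2r}$ has its minimum at $\kappa$, and $V_0(t)\ge(1+c)V_0(\kappa)$ outside $[\kappa/2,2\kappa]$. By Lemma 4.1(b), $V(k)=V_0(k)\{1+O(1/k)\}$, and $V(k)\ge cn$ for bounded $k$. Hence, for large $n$,

$$V(k)-V(k^*)\ge cR_k\qquad\text{for }k\notin[\kappa/2,2\kappa].$$

Since $R_k\ge c\kappa^p$ for all $k$, the terms $U$, $M$ and the remainders in Lemma 5.1, at $k$ and at $k^*$, are $O_\prec(n^{-c}R_k)$. These values of $k$ are therefore excluded with the required probability.

By Lemma 4.2(a), $V(\lceil\kappa'\rceil+1)>V(\lceil\kappa'\rceil)$ and $V(\lfloor\kappa'\rfloor-1)>V(\lfloor\kappa'\rfloor)$. Lemma 4.2(b) now gives $|k^*-\kappa'|\le1$ and, on $[\kappa/2,2\kappa]$,

$$V(k)-V(k^*)\ge c\kappa^{p-2}|k-k^*|(|k-k^*|-1).$$

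For $|k-k^*|>\frac12w\kappa^{1/20}$ this is at least $cA\kappa^{1/10}$, whereas the random terms are $O_\prec(A)$ by (5.1). ∎

PROOF OF LEMMA 5.3. We use Lindeberg's replacement method on blocks of observations. Its combination with a smoothed maximum follows Chatterjee (2005); see also Chernozhukov *et al.* (2013) and, for martingales, Belloni and Oliveira (2018).

Let $\nu=\lfloor\kappa^{1/5}\rfloor$ and $t_b=\lfloor nb/\nu\rfloor/n$. For $1\le b\le\nu$, put

$$J_b=\{i:nt_{b-1}<i\le nt_b\},\qquad\mathcal G_b=\mathcal B_{nt_{b-1}+1},\qquad z_{kb}=n^{-1/2}\sum_{i\le nt_{b-1}}\varepsilon_iW_k(\cdot,Z_i).$$

Let $S_b$ be the vector with coordinates $n^{-1/2}\sum_{i\in J_b}\varepsilon_ig(Z_i)$, where

$$g=2\kappa^{-p/2}z_{kb}\quad\text{for the coordinate }\bar U_k,\qquad g=2n^{1/2}\kappa^{-p/2}e_k\quad\text{for the coordinate }\bar M_k.$$

Each $g$ is $\mathcal G_b$-measurable, and $\|g\|_\infty\prec1$ by Lemmas 4.1(a) and 4.3(a). The variables in this proof have all moments bounded by powers of $n$, so their $\prec$ bounds also hold in every $L^q$, up to a factor $n^\delta$.

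We have $E(S_b|\mathcal G_b)=0$. The martingale inequality (5.17) below gives $|S_b|_\infty\prec\nu^{-1/2}$. The difference $S-\sum_bS_b$ consists of the centred within-block parts of the quadratic forms. By Lemma 4.3(b),

$$\Big|S-\sum_bS_b\Big|_\infty\prec\nu^{-1/2}. \tag{5.11}$$

By the Markov property and (5.16) below, the conditional covariance of two coordinates of $S_b$ given $\mathcal G_b$ is

$$(t_b-t_{b-1})\int gg'\sigma^2dF+O_\prec(n^{-1}).$$

Apply Lemma 4.3(b), with a single interval, to $H(x,y)=\int W_k(x,s)W_l(s,y)\sigma^2(s)\,dF(s)$. This yields

$$\int z_{kb}z_{lb}\sigma^2dF=t_{b-1}\iint W_k(x,y)W_l(x,y)\sigma^2(x)\sigma^2(y)\,dF(x)dF(y)+O_\prec(\kappa^{p/2}).$$

The function $\int W_k(\cdot,s)e_l(s)\sigma^2(s)\,dF(s)$ is bounded by $C\kappa^{-r}$. Lemma 4.3(a) therefore gives

$$n^{1/2}\kappa^{-p}\int z_{kb}e_l\sigma^2dF\prec n^{1/2}\kappa^{-p-r}\le C\kappa^{-p/2}.$$

Take $\nu$ independent copies of $G$, independent of the data. In the $b$th copy, multiply the coordinates $u_*+u_k$ by $(t_b^2-t_{b-1}^2)^{1/2}$ and the coordinates $\mu_k$ by $(t_b-t_{b-1})^{1/2}$. Call the result $G_b$. Then $\sum_bG_b$ is distributed as $G$, and $|G_b|_\infty\prec\nu^{-1/2}$. Since $2t_{b-1}(t_b-t_{b-1})=t_b^2-t_{b-1}^2+O(\nu^{-2})$, the preceding displays and Lemma 4.1(c) show that every entry of

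$$E(S_bS_b^{\mathsf T}|\mathcal G_b)-E(G_bG_b^{\mathsf T})$$

is $O_\prec(\nu^{-2})$.

Put $Y=\sum_{b'<b}S_{b'}+\sum_{b'>b}G_{b'}$, and expand $\Phi(Y+S_b)$ and $\Phi(Y+G_b)$ about $Y$. The linear terms have mean zero. The means of the quadratic terms differ by at most $Cn^\delta\nu^{-2}\|\Phi\|_*$. The remainders have mean absolute value at most $Cn^\delta\nu^{-3/2}\|\Phi\|_*$. Sum over $b$, use (5.11), and take $\delta$ small to obtain (5.2).

For (5.3), let $\mathcal M=\max_{i\le N}\ell_i$ and $t=3\log(N+1)$. The function $t^{-1}\log\sum_ie^{t\ell_i}$ lies between $\mathcal M$ and $\mathcal M+\frac13$. For $j=1,2,3$, the absolute values of its derivatives of order $j$ sum to at most $Ct^{j-1}$. Compose it with a smooth function that rises from zero to one over an interval of length $\frac13$. The composition has $\|\Phi\|_*\le C\log^2n$, and (5.2) gives both inequalities. ∎

PROOF OF LEMMA 4.1. We begin with a comparison of kernels. Let $\Omega$ be a box, possibly $\mathbb R^p$, made up of cells of side $1/k$. Let $g$ be a weight that lies between two positive constants on $\Omega$ and vanishes elsewhere. Consider the matrix $\mathbf G=(k^p\int_\Omega B_sB_tg)$, indexed by the B-splines that are active on some cell of $\Omega$.

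The $r^p$ B-splines active on a cell are linearly independent there, and each B-spline is active on at most $r^p$ cells. Summing over cells shows that the spectrum of $\mathbf G$ lies in some $[c,C]$. In the series $\mathbf G^{-1}=C^{-1}\sum_j(1-\mathbf G/C)^j$, the norms of the terms decrease geometrically, and the $(s,t)$ entry of the $j$th term vanishes if $|s-t|_\infty>jv$. Thus the entries of $\mathbf G^{-1}$ decay exponentially, as in Demko (1977). The reproducing kernel

$$W^g(x,y)=k^p\sum_{s,t}(\mathbf G^{-1})_{st}B_s(x)B_t(y),$$

regarded as a function on $\mathbb R^p\times\mathbb R^p$, is therefore bounded by $Ck^pe^{-ck|x-y|}$. If $g'$ is such a weight on a box containing $\Omega$, the two reproducing properties give

$$W^g(x,y)-W^{g'}(x,y)=\int_{\mathbb R^p}W^g(x,s)W^{g'}(s,y)\{g'(s)-g(s)\}\,ds,\qquad x,y\in\Omega. \tag{5.12}$$

Let $W$ be the kernel for mesh one and weight one on $\mathbb R^p$. Fix $x\in\mathbb I$, and apply (5.12) with $g=fI$ and with $g'$ equal to the constant $f(x)$. Since $f$ is Lipschitz on $\mathbb I$, we get, for all $y\in\mathbb R^p$,

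$$|W_k(x,y)f(y)I(y)-k^pW(kx,ky)|\le Ck^pe^{-ck|x-y|}\delta_k(x). \tag{5.13}$$

Here $\delta_k(x)=k^{-1}+\exp\{-ck\operatorname{dist}(x,\partial\mathbb I)\}$, so $\int\delta_k\,dx\le C/k$. For $y\notin\mathbb I$, (5.13) follows directly from the decay of $W$.

The kernel $W$ is a product of one-dimensional kernels

$$W^{(1)}(s,u)=\sum_{j\in\mathbb Z}\phi(s-j)\phi(u-j).$$

Here $\phi$ is the orthonormalized B-spline, which decays exponentially and satisfies $|\hat\phi|^2=\hat\Lambda$ (Daubechies, 1992, Section 5.4). Thus $\Lambda(t)=\int_{\mathbb R}\phi(s)\phi(s+t)\,ds$ and $\Gamma(0)=1$. Substitution of the series gives

$$\int_0^1W^{(1)}(s,s)\,ds=1,\qquad\int_0^1\!\!\int_{\mathbb R}W^{(1)}(s,s+u)W^{(1)}(s+t,s+t+u)\,du\,ds=\Gamma(t).$$

Next consider the bias. The function $u\mapsto(u-s)^r/r!-\psi(u)$ is a spline of degree $v$ with integer knots and polynomial growth, so $W^{(1)}$ reproduces it. Also $\psi$ is orthogonal to every B-spline, since it is periodic with mean zero and the B-splines sum to one. Hence

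$$\int_{\mathbb R}W^{(1)}(s,u)\frac{(u-s)^r}{r!}\,du=-\psi(s).$$

Expand $m(y)$ about $x$ to total degree $r$. All the monomials except the pure powers $(y_a-x_a)^r$ belong to $\mathcal S_k$. By (5.13),

$$e_k(x)=k^{-r}\Big\{\sum_{a=1}^p\partial_a^rm(x)\psi(kx_a)+O(\delta_k(x))\Big\}. \tag{5.14}$$

In one dimension the leading term is classical (Barrow and Smith, 1978; Zhou *et al.*, 1998). Part (a) is now proved.

The remaining parts use an averaging formula. Let $g$ be Lipschitz on $\mathbb I$. Let $H(s,t)$ be bounded, of period one in all $2p$ coordinates, and Lipschitz in $t\in(0,1)^p$ uniformly in $s$. Then, with $j=l-k$,

$$\int g(x)H(kx,lx)\,dx=\int g(x)\int_{\mathbb I}H(s,s+jx)\,ds\,dx+O\Big(\frac{1+|j|}k\Big). \tag{5.15}$$

To prove this, substitute $x=(i+s)/k$ on the cell with index $i$. For fixed $s$, the sum over $i$ is a Riemann sum for $g(x)H(s,s+jx)$. That function is bounded, and is Lipschitz with constant $C(1+|j|)$ between $O(|j|)$ hyperplanes parallel to the faces of $\mathbb I$. The cells meeting these hyperplanes have total volume $O(|j|/k)$, and (5.15) follows.

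The two expansions in (b) follow from (5.13), (5.14) and (5.15) with $j=0$. Terms involving two different coordinates average to zero, because $\psi$ has mean zero. By (iii), $\beta>0$ and $\|e_k\|>0$ for every $k$. Also $D_k\ge k^p\min_{\mathbb I}\sigma^2$. These facts give the bounds on $V(k)$.

For (c), (5.13) and the substitution $y=x+u/k$ show that the double integral equals

$$l^p\int\sigma^4(x)\int_{\mathbb R^p}W(kx,kx+u)W(lx,lx+ul/k)\,du\,dx+O(\kappa^{p-1}).$$

Replacing $ul/k$ by $u$ changes the inner integral by $O(|j|/k)$. For $v\ge1$, this is because $W$ is Lipschitz with exponentially decaying gradient. For $v=0$, it is because $W(s,\cdot)$ is the indicator of the cell containing $s$. Now use (5.15) with

$$H(s,t)=\int_{\mathbb R^p}W(s,s+u)W(t,t+u)\,du.$$

This function has the required Lipschitz property; for $v=0$ it equals $\prod_a(1-|s_a-t_a|)$ on the unit cell. Its average in (5.15) is $\prod_a\Gamma(jx_a)$, which proves the first formula. The second follows from (5.14), from (5.15) with $H(s,t)=\psi(s_a)\psi(t_{a'})$, and from $n\kappa^{-2r}=\kappa^pps_2/(2r\beta)$.

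For (d), the Fourier coefficients of $\Gamma$ are the values of $\hat\Lambda*\hat\Lambda$ at the integers. Those of $\Psi$ are the squared moduli of the coefficients of $\psi$. Thus $\prod_a\Gamma(t_a)-\omega^p$ and $\Psi$ are even, with nonnegative coefficients and zero constant term. It follows that $\gamma_1$ and $\gamma_2$ are covariance sequences. They are $O(1/|j|)$ by (5.15) with $k=l=|j|$.

Since $0<\hat\Lambda<1$ almost everywhere, $\omega=\int\hat\Lambda^2<\int\hat\Lambda=1$, so $\gamma_1(0)>0$. Condition (iii) gives $\gamma_2(0)>0$. Finally, a correlation of modulus one at a nonzero lag would persist at all multiples of that lag, contradicting the decay. ∎

PROOF OF LEMMA 4.2. Let $\kappa/3\le k\le3\kappa$, $h=1/k$ and $d=\lceil\log^2n\rceil$. Extend $m$, $f$ and $\sigma^2$ smoothly from $\mathbb I$ to a neighbourhood on which $f>0$.

To the cell with lower corner $x=ih$, where $i\in\{0,\dots,k-1\}^p$, attach the box

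$$\Omega(i)=[-d,d+1]^p\cap([0,k]^p-i).$$

Its $a$th side depends only on which of the following holds: $i_a=j$ for a specified $0\le j<d$; $i_a=k-1-j$ for a specified $0\le j<d$; or $d\le i_a\le k-1-d$. There are thus $(2d+1)^p$ possible boxes, and the list is the same for every $k$ under consideration.

For a box $\Omega$ in this list, let $W_{x,h}^\Omega$ be the reproducing kernel of the splines of mesh one on $\Omega$ with weight $u\mapsto f(x+hu)$. Let

$$T_{x,h}(u)=\int_0^1\frac{(1-t)^v}{v!}\{(u\cdot\nabla)^rm\}(x+thu)\,dt.$$

By Taylor's formula, $T_{x,h}(u)$ differs from $h^{-r}m(x+hu)$ by a polynomial of degree at most $v$. Define

$$\Phi_1^\Omega(x,h)=\int_{\mathbb I}W_{x,h}^\Omega(s,s)(\sigma^2f)(x+hs)\,ds,$$

$$\Phi_2^\Omega(x,h)=\int_{\mathbb I}\Big\{T_{x,h}(s)-\int_\Omega W_{x,h}^\Omega(s,u)T_{x,h}(u)f(x+hu)\,du\Big\}^2f(x+hs)\,ds.$$

By (5.12), $h^pW_k(x+hs,x+hu)$ differs from $W_{x,h}^{\Omega(i)}(s,u)$ by $O(e^{-cd})$ for $s\in\mathbb I$ and $u\in\Omega(i)$. Since $|T_{x,h}(u)|\le C|u|^r$, the part of the projection integral outside $\Omega(i)$ is also $O(e^{-cd})$. Therefore, for every $q$,

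$$h^pD_k=h^p\sum_i\Phi_1^{\Omega(i)}(ih,h)+O(n^{-q}),\qquad h^{-2r}\|e_k\|^2=h^p\sum_i\Phi_2^{\Omega(i)}(ih,h)+O(n^{-q}).$$

Call a function of $x\in\mathbb I$ and $h\in[0,3/\kappa]$ *tame* if it and its derivatives of each fixed order are bounded by a power of $\log n$. The Gram matrix defining $W_{x,h}^\Omega$ has $O(d^p)$ rows and eigenvalues bounded below. The derivatives of order $j$ of its entries are $O(d^j)$. Differentiation of the inverse shows that $\Phi_1^\Omega$ and $\Phi_2^\Omega$ are tame, uniformly in $\Omega$.

Fix $\Omega$ and sum over its cells one coordinate at a time. In a boundary coordinate the operation is multiplication by $h$ and substitution of $jh$ or $1-(j+1)h$. This preserves tameness. In an interior coordinate, put $x_-=dh$ and $x_+=1-(d+1)h$. For tame $\Phi$, with the other variables suppressed, the Euler–Maclaurin formula gives

$$h\sum_{j=d}^{k-1-d}\Phi(jh)=\int_{x_-}^{x_+}\Phi+\frac h2\{\Phi(x_-)+\Phi(x_+)\}+\frac{h^2}{12}\{\Phi'(x_+)-\Phi'(x_-)\}+O(h^3\log^Cn).$$

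The explicit terms form a tame function of $h$ and the remaining coordinates. Later summations do not enlarge the error, since their weights total at most one.

After $p$ steps, sum over $\Omega$ and expand the resulting tame functions about $h=0$. We obtain quadratic polynomials $\pi_1$ and $\pi_2$, with coefficients that are $O(\log^Cn)$ and do not depend on $k$, such that

$$k^{-p}D_k=\pi_1(1/k)+O(\kappa^{-3}\log^Cn),\qquad k^{2r}\|e_k\|^2=\pi_2(1/k)+O(\kappa^{-3}\log^Cn).$$

By Lemma 4.1(b), $\pi_1(0)-s_2$ and $\pi_2(0)-\beta$ are $O(\kappa^{-1}\log^Cn)$. Choosing $n$ so that $\kappa\sim k$ and taking differences proves (c).

Put $\mathcal V(t)=t^p\pi_1(1/t)+nt^{-2r}\pi_2(1/t)$, and let $V_0(t)=s_2t^p+n\beta t^{-2r}$ as before. On $[\kappa/3,3\kappa]$,

$$V(k)=\mathcal V(k)+O(\kappa^{p-3}\log^Cn),\qquad\mathcal V^{(j)}(t)=V_0^{(j)}(t)+O(\kappa^{p-1-j}\log^Cn)\quad(0\le j\le3).$$

On this interval $V_0''\ge c\kappa^{p-2}$ and $V_0'''=O(\kappa^{p-3})$. Also $V_0'(\kappa)=0$ and $V_0''(\kappa)=\lambda\kappa^{p-2}$. Part (b) follows, and $\mathcal V$ has its minimum at a point $\kappa'=\kappa+O(\log^Cn)$. Taylor expansion about $\kappa'$, with $V_*=\mathcal V(\kappa')$, proves (a). ∎

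PROOF OF LEMMA 4.3. Part (a) is a version of Lemma 4.2 of Burman and Nolan (1992). Let $\mathcal P$ be the transition kernel of $\{Z_i\}$. By (i), the total variation distance between $\mathcal P^t(x,\cdot)$ and $F$ is at most $\varphi(t-p+1)$ for $t\ge p$ and $F$-almost every $x$. The norms of $\mathcal P^t-F$ on $L^\infty(F)$ are submultiplicative, so

$$\operatorname*{ess\,sup}_x\|\mathcal P^t(x,\cdot)-F\|_{\mathrm{TV}}\le Ce^{-ct}. \tag{5.16}$$

Interpolation with $L^1(F)$ gives geometric decay on $L^2(F)$ as well.

For martingale differences $d_i$ and $q\ge2$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) and Minkowski's inequality give

$$\Big\|\sum d_i\Big\|_q\le C_q\Big\|\sum E(d_i^2|\mathcal B_i)\Big\|_{q/2}^{1/2}+C_q\Big(\sum E|d_i|^q\Big)^{1/q}\le C_q'\Big(\sum\|d_i\|_q^2\Big)^{1/2}. \tag{5.17}$$

We prove the first bound in (a) for every bounded $g$ on $\mathbb R^p$. Put $\chi=\sum_{t\ge0}(\mathcal P^tg-\int g\,dF)$. Then $\|\chi\|\le C\|g\|$ and $\|\chi\|_\infty\le C\|g\|_\infty$. The sum in question equals

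$$\sum_{i\in J}\{\chi(Z_{i+1})-\mathcal P\chi(Z_i)\}+O(\|g\|_\infty),$$

which settles $q=2$.

Write $\Theta=|J|^{1/2}\|g\|+\|g\|_\infty$, and suppose that the bound holds for $q$. Applied to $\mathcal P\chi^2$, it gives

$$\Big\|\sum_{i\in J}\mathcal P\chi^2(Z_i)\Big\|_q\le|J|\|\chi\|^2+C(|J|^{1/2}\|\chi\|\|\chi\|_\infty+\|\chi\|_\infty^2)\le C\Theta^2.$$

The moments of order $2q$ of the martingale differences sum to at most $C|J|\|g\|^2\|g\|_\infty^{2q-2}\le C\Theta^{2q}$. Thus (5.17) gives the bound for $2q$, and induction gives it for all $q$. The other two sums in (a) are bounded in the same way, using (5.17), condition (iv), and the first bound applied to $g^2$ and $\sigma^2g$.

For (b), part (a) shows that the centred diagonal terms contribute $O_\prec(k^pn^{-1/2})$. This is within the stated bound, since $n''\ge k^p$. The terms with $j<i$ sum to $n^{-1}\sum_i\varepsilon_iH_i(Z_i)$, where

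$$H_i(x)=\sum_{j<i,\ j\sim i}\varepsilon_jH(x,Z_j)$$

is a $\mathcal B_i$-measurable spline. We have $\|H(x,\cdot)\|\le Ck^{p/2}$ and $\|H\|_\infty\le Ck^p$. Apply part (a) at the grid points described in Section 4. It shows that $\|H_i\|_\infty$ has $L^q$ norm at most $Cn^\delta(k^pn'')^{1/2}$, for every $q$ and every $\delta>0$.

The variables $\varepsilon_iH_i(Z_i)$ are martingale differences. By (iv) and (5.17), their sum divided by $n$ is $O_\prec\{(k^pn''/n)^{1/2}\}$. The terms with $j>i$ are handled by interchanging the arguments of $H$. ∎
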